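\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Assump}{Assumption}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem*{Hypo}{Hypotheses}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\bY}{\bm{Y}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bep}{\bm{\epsilon}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Seasonal unit root tests under periodic variation:\\ exact local size and a uniformly valid test}
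\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HEGY $t$-statistics for a root at $1$ or $-1$ are known to keep their Dickey--Fuller limits under periodic variation. This paper asks whether the tests control size when the untested roots are near the unit circle and differ across seasons. We study quarterly periodic autoregressions with zero initial values, no deterministic terms, and invertible linear noise whose iid innovations have four moments. We find the exact asymptotic size of the augmented HEGY $t$-test over filters local to the seasonal random walk. It equals the nominal level if and only if the tested seasonal pattern is an eigenvector of the long-run covariance matrix of the four quarters. If the noise is uncorrelated and one quarter has ten times the standard deviation of the others, the 5\% test has size above 84\%. The $F$-tests of two or three roots have local size one for every noise. With Gaussian noise, the same holds for bootstrap critical values that are consistent at the seasonal random walk. We then construct, for each of the seven HEGY hypotheses, a pivotal test based on minimum-variance combinations of the quarters. Its asymptotic size is nominal, uniformly over bounded filters whose annual transition matrix has bounded powers. It is consistent against every fixed alternative for which those powers converge. For a single root, it has the same local power as the HEGY test whenever the latter has the correct local size.
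\end{abstract}

\section{Introduction}

A quarterly series may have unit roots at $1$, $-1$ and $\pm i$, and its dynamics may change from quarter to quarter. The standard tool for detecting the roots is the HEGY test of \cite{hegy}. Tests designed for finite-order periodic autoregressions include \cite{franses,bfh}; see \cite{survey} for a review. Both features are present in the model
\begin{equation}\label{model}
\alpha_s(L)Y_\tau=V_\tau,\qquad \tau=4(t-1)+s,\quad t=1,\dots,T,\quad s=1,\dots,4,
\end{equation}
where the filter $\alpha_s$ depends on the season and the annual vectors of $V_\tau$ are stationary. Zou and Politis \cite{zp} studied the HEGY test in this model, extending the analysis of seasonal heteroscedasticity in \cite{bt}. They found that the $t$-statistics for a single root at $1$ or $-1$ keep their usual limits, while the $F$-statistics do not, and they proposed seasonal bootstraps for the latter.

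These results hold the filters fixed. However, the hypothesis that every $\alpha_s$ has a root at $1$ leaves the other roots free in each season, and those roots may be close to $-1$ and $\pm i$. Without periodic variation this is harmless, because the limit of each statistic involves only the local-to-unity parameter at its own frequency \cite{rt,drt}. Is it still harmless under periodic variation, and if not, how large can the size be? We have not found this question in the literature.

An example shows what can go wrong. Let $\nu_1,\dots,\nu_4$ be positive weights summing to one, extended periodically, and let
\begin{equation}\label{example}
Y_\tau=\Big(1-\frac{\gamma}{T}\Big)Y_{\tau-4}+\frac{\gamma}{T}\sum_{j=1}^4\nu_{\tau-j}Y_{\tau-j}+V_\tau,\qquad 0<\gamma<T .
\end{equation}
Each filter has a root at $1$ and all other roots outside the unit circle. The quarters are slowly pulled toward a common trend, which is driven by the $\nu$-weighted average of the shocks. The HEGY statistic is instead scaled by the variance of their equally weighted average. When the $\nu$-weighted average is the less variable of the two, the series looks too stable to have a unit root.

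We show that this mechanism, taken with the minimum-variance weights, is the worst one locally. Let $\Sigma$ be the long-run covariance matrix of the four quarterly shocks, let $\bc_1=(1,1,1,1)'$, and let $q$ be the Dickey--Fuller critical value. Over all null filters local to $1-L^4$, the asymptotic size of the augmented HEGY test of the root at $1$ is exactly
\[
\Pr\Big(\rho^2W(1)^2+2|q|\rho\Big(\int_0^1W^2\Big)^{1/2}<1\Big),\qquad
\rho^2=\frac{16}{(\bc_1'\Sigma\bc_1)(\bc_1'\Sigma^{-1}\bc_1)},
\]
where $W$ is a standard Brownian motion. The upper bound rests on the fact that the Dickey--Fuller rejection region is a symmetric convex set of paths, so that Anderson's inequality \cite{anderson} applies.

The same fact leads to a remedy. We estimate the minimum-variance weights from long-horizon forecast errors and apply a Dickey--Fuller-type statistic to the weighted annual series. The resulting tests are pivotal, also for the joint hypotheses that call for a bootstrap in \cite{zp}. They are valid uniformly over bounded filters with power-bounded annual dynamics, so the nuisance roots may be unit, stationary, or at any distance in between. The noise may be non-Gaussian and of infinite order.

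The danger of neglected near-unit roots is familiar from cointegration \cite{elliott,ds}, and \cite{faust} showed that unit root tests lose size control over rich classes of noise. Here the noise is held fixed, only fourth-order filters vary, and the local size is computed exactly. The closest uniform theory that we know is \cite{hd}. It gives confidence regions for a first-order vector autoregression with martingale difference errors and with no eigenvalue on the unit circle other than $1$. Our test needs neither restriction, although we assume iid innovations. Our statistic has the form of the $MZ_t$ statistic of \cite{pn}, whose seasonal versions are in \cite{drt}, and our long-horizon regression is a local projection in the sense of \cite{jorda}.

Section 2 describes the model. Section 3 gives the size of the augmented HEGY test. Section 4 presents the weighted test, and Section 5 concludes. All proofs are in the appendices.

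\section{Periodically varying time series}

In \eqref{model}, let $\alpha_s(L)=1-\sum_{j=1}^4\alpha_{j,s}L^j$ and $Y_\tau=0$ for $\tau\le0$. Put $\bY_t=(Y_{4t-3},\dots,Y_{4t})'$ and define $\bV_t$ in the same way. Then
\[
\Phi_0\bY_t=\Phi_1\bY_{t-1}+\bV_t,\qquad\text{so that}\qquad \bY_t=A\bY_{t-1}+\Phi_0^{-1}\bV_t,\quad A=\Phi_0^{-1}\Phi_1 .
\]
Here $\Phi_0$ is unit lower triangular with entries $-\alpha_{s-r,s}$ for $r<s$, and $\Phi_1$ is upper triangular with entries $\alpha_{4+s-r,s}$ for $r\ge s$. The matrix $\Phi_1-\Phi_0$ determines the filters and can be arbitrary. It vanishes exactly when all four filters equal $1-L^4$, the seasonal random walk.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random vector. The symbol $\|\cdot\|$ is the operator norm of a matrix or the $L^2[0,1]$ norm of a path. The following assumption holds throughout.

\begin{Assump}\label{noise}
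$\bV_t=\sum_{l\ge0}\Theta_l\bep_{t-l}$, where the $\bep_t$ are iid with mean zero, identity covariance and $E|\bep_t|^4<\infty$. Moreover $\sum_l l\|\Theta_l\|<\infty$, and $\Theta(z)=\sum_l\Theta_lz^l$ is nonsingular for $|z|\le1$.
\end{Assump}

Let $\Sigma=\Theta(1)\Theta(1)'$, and let
\[
\bc_1=(1,1,1,1)',\quad \bc_2=(1,-1,1,-1)',\quad \bc_3=(0,-1,0,1)',\quad \bc_4=(-1,0,1,0)' .
\]

\begin{Hypo}
As in \cite{zp}, the labels $1,2,3,4$ stand for the roots $1,-1,i,-i$. Let $\cB$ be one of $\{1\}$, $\{2\}$, $\{1,2\}$, $\{3,4\}$, $\{1,3,4\}$, $\{2,3,4\}$, $\{1,2,3,4\}$, and let $d=|\cB|$. The hypothesis $H_0^{\cB}$ states that all four filters vanish at the roots in $\cB$.
\end{Hypo}

If $\zeta^4=1$, the $s$th entry of $(\Phi_0-\Phi_1)(\zeta^{-1},\dots,\zeta^{-4})'$ is $\zeta^{-s}\alpha_s(\zeta)$. Hence
\begin{equation}\label{null}
H_0^{\cB}\iff A\bc_j=\bc_j\ \text{ for all } j\in\cB .
\end{equation}

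We use three classes of filters.
\begin{itemize}
\item Null filters are \emph{seasonwise stable} if the untested roots of each $\alpha_s$ lie outside the unit circle. Such filters meet the root conditions of \cite{zp}.
\item A sequence of filters is \emph{local}, with parameter $C$, if $T(\Phi_1-\Phi_0)\to C$. The \emph{local size} of a test is the supremum of its limiting upper rejection probability over local sequences that satisfy the null hypothesis for every $T$.
\item $\cP_T(K)$ is the set of filters with $\max_{j,s}|\alpha_{j,s}|\le K$ and $\max_{t\le T}\|A^t\|\le K$.
\end{itemize}
Every local sequence lies in $\cP_T(K)$ for some $K$. So does every fixed model in which $A^t$ is bounded.

For a real or complex path $x$ on $[0,1]$, define
\[
\cD(x)=\frac{|x(1)|^2-1}{2\|x\|}.
\]
By It\^o's formula, $\cD(W)$ has the Dickey--Fuller $t$-distribution. Fix a level $\delta\in(0,1/2]$, and let $q<0$ be the $\delta$-quantile of $\cD(W)$.

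\section{Size of the augmented HEGY test}

\subsection{Augmented HEGY test near the seasonal random walk}

The augmented HEGY regression is
\begin{equation}\label{hegyreg}
(1-L^4)Y_\tau=\sum_{j=1}^4\hat\pi_jY_{j,\tau-1}+\sum_{i=1}^k\hat\phi_i(1-L^4)Y_{\tau-i}+\text{residual},\qquad k+4<\tau\le4T,
\end{equation}
where $Y_{1,\tau}=(1+L)(1+L^2)Y_\tau$, $Y_{2,\tau}=-(1-L)(1+L^2)Y_\tau$, $Y_{4,\tau}=-(1-L^2)Y_\tau$ and $Y_{3,\tau}=Y_{4,\tau-1}$. Let $t_j^A$ and $F_{\cB}^A$ be its $t$- and $F$-statistics. Throughout this section, $k\to\infty$ and $k=o(T^{1/2})$.

\begin{Prop}\label{limit}
Consider a local sequence with parameter $C$. Let $B$ be a Brownian motion with covariance $\Sigma$, and let $X(r)=\int_0^re^{C(r-u)}\,dB(u)$. Then
\[
t_j^A\Rightarrow\cD\big(\bc_j'X/\sqrt{\bc_j'\Sigma\bc_j}\big),\qquad j=1,2 .
\]
\end{Prop}

Under $H_0^j$ we have $C\bc_j=0$, whereas $\bc_j'X$ is a Brownian motion when $\bc_j'C=0$. For non-periodic filters $C$ is circulant and the two conditions agree. For periodic filters they do not.

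\subsection{Exact local size}

For $j=1,2$ and $\rho>0$, let
\[
\rho_j=\frac{4}{\sqrt{(\bc_j'\Sigma\bc_j)(\bc_j'\Sigma^{-1}\bc_j)}},\qquad
G(\rho)=\Pr\big(\rho^2W(1)^2+2|q|\rho\|W\|<1\big).
\]
By the Cauchy--Schwarz inequality $\rho_j\le1$, with equality exactly when $\bc_j$ is an eigenvector of $\Sigma$. The function $G$ is strictly decreasing, with $G(0+)=1$ and $G(1)=\delta$.

\begin{Theo}\label{size}
Let $j\in\{1,2\}$, and consider the test that rejects $H_0^j$ when $t_j^A<q$.

(a) Its local size is $G(\rho_j)$. In particular, the local size is $\delta$ if and only if $\bc_j$ is an eigenvector of $\Sigma$.

(b) If only seasonwise stable sequences are allowed, the local size still exceeds $\delta$ whenever $\rho_j<1$. It still equals $G(\rho_j)$ if the entries of $\Sigma^{-1}\bc_j$ have the signs of those of $\bc_j$, for example if $\Sigma$ is diagonal.
\end{Theo}

\begin{Remark}
Non-periodic noise has a circulant $\Sigma$, so $\rho_1=\rho_2=1$. Periodic filters alone therefore cannot inflate the local size of the $t$-tests. In general, $1-\rho_j^2$ is the long-run $R^2$ of $\bc_j'\bV_t$ on the other three combinations $\bc_l'\bV_t$. A coefficient of this kind governs the power gain from covariates in \cite{hansen}. Here it governs the size distortion.
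\end{Remark}

\begin{Remark}
For uncorrelated noise with seasonal variances $\sigma_s^2$, both $\rho_1^2$ and $\rho_2^2$ equal the ratio of the harmonic to the arithmetic mean of the variances. Any seasonal heteroscedasticity thus inflates the size. The heteroscedastic design simulated in \cite{zp} has $\sigma=(10,1,1,1)$, so $\rho^2=16/(103\times3.01)<0.052$. Since $2y\le\frac12+2y^2$,
\[
G(\rho)\ge\Pr\big(2\rho^2\{W(1)^2+2q^2\|W\|^2\}<1\big).
\]
At the 5\% level $|q|\le1.95$, so the quadratic form on the right has mean $2\rho^2(1+q^2)<1/2$. By \cite{sb}, a nonnegative quadratic form of mean one in centered Gaussian variables is at most $y$ with probability at least $\Pr(\chi_1^2\le y)$, for $y\ge1.54$. Hence the local size is at least $\Pr(\chi_1^2\le2)>0.84$.
\end{Remark}

\subsection{Tests of size one}

No condition on $\Sigma$ protects the $F$-tests that leave a root untested. Nor does any protect the $t$-tests once the filters leave the local neighborhood.

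\begin{Theo}\label{one}
Fix any noise satisfying Assumption \ref{noise}, and let $\varepsilon>0$.

(a) Let $d\in\{2,3\}$ and $f<\infty$. There is a local sequence satisfying $H_0^{\cB}$ with $\liminf\Pr(F_{\cB}^A>f)>1-\varepsilon$. For $d=2$ it can be taken seasonwise stable.

(b) Let $j\in\{1,2\}$. There are $K<\infty$ and a seasonwise stable sequence in $\cP_T(K)$ satisfying $H_0^j$ with $\lim\Pr(t_j^A<q)>1-\varepsilon$.
\end{Theo}

\subsection{Bootstrap critical values}

\begin{Cor}\label{boot}
Let $\bep_t$ be Gaussian. Suppose that, when all filters equal $1-L^4$, the data-dependent critical values $\hat q$ and $\hat f$ converge in probability to $q$ and to a finite constant $f$. Then Theorems \ref{size} and \ref{one}(a) hold with $\hat q$ and $\hat f$ in place of $q$ and $f$.
\end{Cor}

\begin{Remark}
The hypothesis is what consistency of a bootstrap at the seasonal random walk provides, and \cite{zp} state such consistency for their seasonal iid bootstrap. The corollary does not depend on how the resampling is done.
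\end{Remark}

\section{Weighted seasonal unit root test}

\subsection{Algorithm}

The proof of Theorem \ref{size} applies to any combination $v'\bY_t$ with $v'\bc_j\ne0$. The limit $\cD(v'X/\sqrt{v'\Sigma v})$ gives local size $G(\rho)$ with $\rho^2=(v'\bc_j)^2/\{(v'\Sigma v)(\bc_j'\Sigma^{-1}\bc_j)\}$. This is $\delta$ only when $v$ is proportional to $\Sigma^{-1}\bc_j$. Away from the local neighborhood the relevant covariance also depends on the filters, and we estimate it from $m$-year forecast errors.

\begin{Algorithm}\label{alg}
Let $\bn_1,\dots,\bn_d$ be the vectors $\bc_j$, $j\in\cB$, in a fixed order.

Step 1: regress $\bY_{t+m}$ on $\bY_t$ by OLS for $t=1,\dots,T-m$. From the residuals $\hat{\bm e}_t$, compute
\[
\hat Q=\frac1{m(T-m)}\sum_{t=1}^{T-m}\hat{\bm e}_t\hat{\bm e}_t' .
\]

Step 2: for $j=1,\dots,d$, let $\hat w_j$ minimize $w'\hat Qw$ over
\[
\cA_j=\{w:\ w'\bn_j=1,\ w'\bn_l=0\text{ for }l<j\},
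\]
and let $\hat\omega_j$ be the minimum.

Step 3: compute
\[
t_j^W=\frac{T^{-1}(\hat w_j'\bY_T)^2-\hat\omega_j}{2\big(\hat\omega_jT^{-2}\sum_{t=1}^T(\hat w_j'\bY_t)^2\big)^{1/2}},\qquad
F_{\cB}^W=\frac1d\sum_{j=1}^d\min(t_j^W,0)^2 .
\]

Step 4: reject $H_0^{\cB}$ if $F_{\cB}^W>f_d$. Here $f_d$ is the $(1-\delta)$-quantile of $d^{-1}\sum_{j\le d}\min(\cD(W_j),0)^2$, for independent standard Brownian motions $W_j$.
\end{Algorithm}

For a single root, $\hat w_1$ is proportional to $\hat Q^{-1}\bn_1$, and the test rejects when $t_1^W<q$. Throughout this section, $m\to\infty$ and $m\log T/T\to0$. The matrices inverted in the algorithm are then nonsingular with probability tending to one. If one is singular, we do not reject.

\subsection{Uniform validity}

\begin{Theo}\label{uniform}
For each of the seven hypotheses and each $K\ge1$,
\[
\lim_{T\to\infty}\ \sup\big\{\Pr(F_{\cB}^W>f_d):\ \text{filters in }\cP_T(K)\text{ satisfying }H_0^{\cB}\big\}=\delta .
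\]
\end{Theo}

\begin{Remark}
The theorem covers all the sequences in Section 3. It also allows eigenvalues of $A$ that approach any point of the unit circle at any rate, provided that the powers stay bounded. The test statistic need not converge along such sequences. The proof shows that each weighted series behaves like a correctly scaled random walk plus an independent disturbance, and by Anderson's inequality the disturbance can only reduce the rejection probability.
\end{Remark}

\subsection{Power}

Call fixed filters \emph{regular} if $A^t$ converges to a matrix $\Pi$. This means that every eigenvalue of $A$ is inside the unit circle or is a semisimple eigenvalue $1$. Put $M=\Phi_0^{-1}\Theta(1)$.

\begin{Theo}\label{power}
(a) Take regular filters satisfying $H_0^{\cB}$. Generate the data from filters whose coefficients differ from these by $O(1/T)$ and whose transition matrices satisfy $T(A_T-A)\to C$. Let $dX=\Pi CX\,dr+\Pi M\,d\bm W$ with $X(0)=0$, where $\bm W$ is a four-dimensional standard Brownian motion. Let $v_j$ minimize $|M'v|$ over $\cA_j\cap\operatorname{range}(\Pi')$. Then, jointly in $j$,
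\[
t_j^W\Rightarrow\cD\big(v_j'X/|M'v_j|\big).
\]
If $C=0$, the limits are independent Dickey--Fuller variables, and the rejection probability tends to $\delta$.

(b) If fixed regular filters violate $H_0^{\cB}$, then $F_{\cB}^W\to\infty$ in probability.
\end{Theo}

\begin{Remark}\label{samepower}
Let $d=1$. At the seasonal random walk, $\Pi=I$ and $v_1$ is proportional to $\Sigma^{-1}\bn_1$. If the HEGY test has local size $\delta$, this vector is proportional to $\bn_1$, and the limit in (a) equals that in Proposition \ref{limit} for every $C$. If instead there is no other unit root, so that $\Pi$ has rank one, the limit is $\cD(J)$ with $dJ=\tr(\Pi C)J\,dr+dW$. This is the usual Dickey--Fuller local power.
\end{Remark}

\begin{Remark}
Part (b) includes alternatives in which only some of the tested roots are absent. It also includes periodically integrated alternatives, where $A$ has an eigenvalue $1$ with an eigenvector other than the tested pattern. Under periodic integration, the HEGY $t$-statistic for the root at $1$ can have a proper limit distribution \cite{do}.
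\end{Remark}

\section{Conclusion}

Under periodic variation, having the Dickey--Fuller limit at fixed null models does not give the HEGY $t$-test the right size. Its local size is $G(\rho_j)$, which is nominal only under an eigenvector condition on the long-run covariance. Weighting the quarters to minimize long-horizon forecast variance gives pivotal tests that are uniformly valid over $\cP_T(K)$. Our results are asymptotic and concern the model without deterministic terms. We have not studied the finite-sample choice of $m$.

\appendix

\section{Proof of Proposition \ref{limit}.}

In the appendices, $c$ denotes constants that do not depend on $T$. We use the following consequences of Assumption \ref{noise}. The covariance matrices of stretches of $\{V_\tau\}$ have eigenvalues in $[1/c,c]$. Since $V$ is the image of $\bep$ under a bounded operator on $\ell^2$, deterministic coefficients satisfy
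\begin{equation}\label{mom}
\Big\|\sum g_lV_l\Big\|_4^2\le c\sum|g_l|^2,\qquad \Var\Big(\sum g_{l\tau}V_lV_\tau\Big)\le c\sum|g_{l\tau}|^2 .
\end{equation}
Also $T^{-1/2}\sum_{t\le Tr}\bV_t\Rightarrow B(r)$; see \cite{ps}.

Let $\tg(h)=\frac14\sum_{s=1}^4EV_sV_{s-h}$. Its Toeplitz matrices are averages of the covariance matrices above, so its spectral density is bounded and bounded away from zero. Moreover $\sum|h\tg(h)|<\infty$. By \cite[Section 3.8]{brillinger}, $\sum_h\tg(h)z^h=\sigma^2/|a(z)|^2$ for $|z|=1$, where $a(z)=\sum_{i\ge0}a_iz^i$ has no zero in $|z|\le1$, $a_0=1$ and $\sum i|a_i|<\infty$. Thus $a(\pm1)>0$ and
\begin{equation}\label{yw}
\sum_{i\ge0}a_i\tg(h-i)=\sigma^2\,1\{h=0\},\qquad h\ge0 .
\end{equation}
The next lemma follows the method of \cite{berk,sd}.

\begin{Lemma}\label{L1}
Let $p\in\{2,4\}$ and $n=4T$. Suppose that $Y_\tau=0$ for $\tau\le0$ and that $u_\tau=(1-L^p)Y_\tau$ satisfies $\|u_\tau-V_\tau\|_4\le c(n^{-1/2}+\varrho^\tau)$ for some $\varrho<1$. For $\zeta^p=1$, put
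\[
Z_{\zeta,\tau}=\sum_{l\le\tau}\zeta^lu_l,\qquad \lambda_\zeta=\sigma/|a(\zeta)|,\qquad x_{\zeta,n}(r)=Z_{\zeta,\lfloor nr\rfloor}/(\lambda_\zeta\sqrt n).
\]
Suppose that each $x_{\zeta,n}$ converges weakly to a continuous process that is almost surely not identically zero. Then
\[
t_1^A=\cD(x_{1,n})+o_p(1),\qquad t_2^A=\cD(x_{-1,n})+o_p(1).
\]
If $p=4$, then also $d\,F_{\cB}^A\ge\sum_\zeta\cD(x_{\zeta,n})^2+o_p(1)$, where the sum is over the tested roots.
\end{Lemma}

\begin{proof}
Regression \eqref{hegyreg} is an unrestricted autoregression of order $k+4$, and $t_1^A$, $t_2^A$ are the $t$-ratios for the vanishing of its polynomial at $1$, $-1$. We may therefore regress $u_\tau$ on $k+4-p$ of its own lags and on the $p$ level variables
\[
\sum_{j=1}^p\bar\zeta^jY_{\tau-j}=\bar\zeta^\tau Z_{\zeta,\tau-1},\qquad \zeta^p=1 .
\]
For $p=4$ these are $Y_{1,\tau-1}$, $Y_{2,\tau-1}$ and $Y_{3,\tau-1}\pm iY_{4,\tau-1}$. Rename the number of lags $k$. Sums over $\tau$ run over the regression sample. Put
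\[
\hat\gamma_{ij}=n^{-1}\sum u_{\tau-i}u_{\tau-j},\qquad b_i=n^{-1}\sum\zeta^\tau\bar Z_{\zeta,\tau-1}u_{\tau-i}.
\]
Uniformly in $0\le i,j\le k$,
\begin{equation}\label{bounds}
\|\hat\gamma_{ij}-\tg(i-j)\|_2\le cn^{-1/2},\qquad\|b_i\|_2\le c .
\end{equation}
For the terms involving only $V$, this follows from \eqref{mom} and the summability of the autocovariances. For the other terms, use H\"older's inequality and $\sum_\tau\|u_\tau-V_\tau\|_4\le c\sqrt n$. In $b_i$, the term that pairs $u_l-V_l$ with $V_{\tau-i}$ is first summed over $\tau>l$.

Let $-\hat a_1,\dots,-\hat a_k$ be the coefficients in the regression of $u_\tau$ on its lags alone. By \eqref{bounds}, the matrix $(\hat\gamma_{ij})_{1\le i,j\le k}$ is within $O_p(k/\sqrt n)$ of a Toeplitz matrix of $\tg$, so its inverse is $O_p(1)$. By \eqref{yw} and \eqref{bounds},
\[
\Big(\sum_{i\le k}(\hat a_i-a_i)^2\Big)^{1/2}=O_p\Big(\sqrt{k/n}+\sum_{i>k}|a_i|\Big)=o_p(k^{-1/2}).
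\]
Hence the residual variance of this regression tends to $\sigma^2$. The inner product of its residuals with the level variable for $\zeta$, divided by $n$, is $\sum_{i=0}^ka_ib_i+o_p(1)$.

For fixed $i$, writing $Z_{\zeta,\tau-1}$ as $Z_{\zeta,\tau-i-1}$ plus $i$ increments gives
\[
b_i=\zeta^i\Big(b_0+\sum_{h=0}^{i-1}\bar\zeta^h\tg(h)\Big)+o_p(1).
\]
Multiplying \eqref{yw} by $\zeta^h$ and summing over $h\ge1$ gives
\[
\sum_ia_i\zeta^i\Big(\sum_{h\ge1}\zeta^h\tg(h)+\sum_{h=0}^{i-1}\bar\zeta^h\tg(h)\Big)=0 .
\]
Since $\sum|a_i|<\infty$ and $\|b_i\|_2\le c$, we obtain
\[
\sum_{i=0}^ka_ib_i=a(\zeta)J_\zeta+o_p(1),\qquad J_\zeta=b_0-\sum_{h\ge1}\zeta^h\tg(h).
\]
Telescoping $|Z_{\zeta,\tau}|^2$ shows that $2\operatorname{Re}J_\zeta=\lambda_\zeta^2(|x_{\zeta,n}(1)|^2-1)+o_p(1)$.

The Gram matrix of the level variables, divided by $n^2$, has diagonal entries $\lambda_\zeta^2\|x_{\zeta,n}\|^2+o_p(1)$. Its off-diagonal entries are $O_p(n^{-1/2})$, by summation by parts. Partialling out the lags changes it by $O_p(k/n)$, by \eqref{bounds}. Adding the level variables thus lowers the residual sum of squares by $O_p(1)$ only. Consequently, for real $\zeta$ the $t$-ratio is $J_\zeta/(\lambda_\zeta^2\|x_{\zeta,n}\|)+o_p(1)$, and
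\[
d\,F_{\cB}^A=\sum_\zeta\frac{|J_\zeta|^2}{\lambda_\zeta^4\|x_{\zeta,n}\|^2}+o_p(1).
\]
The lemma follows from $|J_\zeta|\ge|\operatorname{Re}J_\zeta|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{limit}]
Along a local sequence, $\Phi_0\to I$ and $T(A-I)\to C$. The functional central limit theorem and the continuity of the solution of a linear integral equation give $T^{-1/2}\bY_{\lfloor Tr\rfloor}\Rightarrow X(r)$, as in \cite{phillips}. By \eqref{mom}, $\|Y_\tau\|_4\le c\sqrt T$. The difference $(1-L^4)Y_\tau-V_\tau$ is a combination of four lags of $Y_\tau$ with coefficients $O(1/T)$. Hence Lemma \ref{L1} applies with $p=4$. With $\bm z=(\zeta,\zeta^2,\zeta^3,\zeta^4)'$, we have $Z_{\zeta,4t}=\bm z'\bY_t$ and $\lambda_\zeta^2=\bar{\bm z}'\Sigma\bm z/4$. Therefore
\begin{equation}\label{xz}
x_{\zeta,n}\Rightarrow x_\zeta=\bm z'X/\sqrt{\bar{\bm z}'\Sigma\bm z},
\end{equation}
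and $\bm z$ equals $\bc_1$, $-\bc_2$, $\bc_3-i\bc_4$ for $\zeta=1,-1,i$.
\end{proof}

\section{Proofs of Theorems \ref{size} and \ref{one} and Corollary \ref{boot}.}

We use two facts. The first is Anderson's inequality \cite{anderson}, \cite[Section 2.8]{bogachev}. If $\xi$ is a centered Gaussian element of a separable Banach space and $\mathcal K$ is closed, convex and symmetric, then $\Pr(\xi+h\in\mathcal K)\le\Pr(\xi\in\mathcal K)$ for every fixed $h$. For real paths and $y\le0$, it applies to
\begin{equation}\label{convex}
\{x:\cD(x)\le y\}=\{x:\ x(1)^2+2|y|\,\|x\|\le1\}.
\end{equation}
The second fact is that $\cD(x)$ has no atoms when $x$ is a real centered Gaussian process with $\Var x(1)>0$. Indeed, given the residual of $x$ on $x(1)$, the event $\cD(x)=y$ forces $x(1)$ to solve a quartic equation. Finally, $G(\rho)=\Pr(\cD(\rho W)<q)$ is strictly decreasing because Wiener measure has full support.

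\begin{proof}[Proof of Theorem \ref{size}]
The map $Y_\tau\mapsto(-1)^\tau Y_\tau$ exchanges the two roots, so let $j=1$ and $\bc=\bc_1$. Put $\mu=\Sigma^{-1}\bc/(\bc'\Sigma^{-1}\bc)$ and $B^\perp=B-\bc\mu'B$. Since $(I-\bc\mu')\Sigma\mu=0$, the processes $\mu'B$ and $B^\perp$ are independent. Under the null, $C\bc=0$ and so $e^{Cr}\bc=\bc$. Hence
\[
X(r)=\bc\,\mu'B(r)+\int_0^re^{C(r-u)}\,dB^\perp(u).
\]
As $\mu'\Sigma\mu=1/(\bc'\Sigma^{-1}\bc)$, the process $\bc'X/\sqrt{\bc'\Sigma\bc}$ is $\rho_1W$ plus an independent process. Condition on the latter and apply \eqref{convex}. By Proposition \ref{limit}, the limiting rejection probability is at most $G(\rho_1)$.

For the lower bound, take $\nu$ with $\nu'\bc=1$, and let $\Phi_1-\Phi_0=C/T$ with $C=\gamma(\bc\nu'-I)$. These are the filters \eqref{example}, now with weights of any sign, and they satisfy $H_0^1$. We have $e^{Cr}=\bc\nu'+e^{-\gamma r}(I-\bc\nu')$. Thus $\sup_r\|X(r)-\bc\nu'B(r)\|_2\to0$ as $\gamma\to\infty$, and the limiting rejection probability tends to
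\[
G\big(4\sqrt{\nu'\Sigma\nu/\bc'\Sigma\bc}\big).
\]
The choice $\nu=\mu$ gives $G(\rho_1)$, which proves (a).

If $\nu$ has positive entries and $T>\gamma$, the coefficients $\alpha_{j,s}$ are positive and sum to one over $j$. The only root of $\alpha_s$ in the closed unit disk is then the simple root $1$. If $\mu$ is positive, take $\nu=\mu$. If only $\rho_1<1$ is known, take $\nu=(1-\varepsilon)\bc/4+\varepsilon\mu$. This is positive for small $\varepsilon>0$, and $16\,\nu'\Sigma\nu<\bc'\Sigma\bc$ by convexity. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
(a) We give null sequences indexed by $\gamma$ for which some tested root has $x_\zeta=\gamma h+h_0$ in \eqref{xz}, where $h,h_0$ do not depend on $\gamma$ and $h(1)\ne0$ almost surely. Then $\cD(x_\zeta)\to\infty$ almost surely as $\gamma\to\infty$, and Lemma \ref{L1} gives the result.

For $\cB=\{3,4\}$, take
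\[
\alpha_s(L)=(1+L^2)\big(1-(1-g_s)L\big)\big(1+(1-g_s')L\big),
\]
with $g_2=g_4'=\gamma/T$ and the other $g_s,g_s'$ equal to $T^{-2}$. The first and third rows of $C$ vanish, the second is $-\gamma\bc_1'$, and the fourth is $\gamma\bc_2'$. Hence $\bc_4'X=\bc_4'B$ and $\bc_3'X(r)=\bc_3'B(r)+2\gamma\int_0^r(B_1+B_3)$.

For $\cB=\{1,2\}$, take
\[
\alpha_s(L)=(1-L^2)\big(1+g_sL+(1-T^{-2})L^2\big),
\]
with $g_1=\gamma/T$ and the other $g_s$ zero. The first row of $C$ is $-\gamma\bc_3'$ and the other rows vanish. Hence $\bc_1'X(r)=\bc_1'B(r)-\gamma\int_0^r\bc_3'B$. Both of these sequences are seasonwise stable for large $T$.

For $d=3$, let $l$ be the untested label and take $\Phi_1-\Phi_0=\gamma\bc_3\bc_l'/T$. Then $\bc_4'X=\bc_4'B$ and $\bc_3'X(r)=\bc_3'B(r)+2\gamma\int_0^r\bc_l'B$.

(b) Again let $j=1$. Fix $\psi\in(0,1)$ and $\gamma>0$, and take
\[
\alpha_s(L)=(1-\psi_sL^2)(1-L)\big(1+(1-g_s)L\big),
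\]
where $(\psi_s,g_s)=(\psi,\gamma/T)$ in odd quarters and $(0,T^{-2})$ in even quarters. These filters are seasonwise stable for $T>\gamma$. Since the coefficients have period two,
\begin{equation}\label{semi}
Y_\tau=(1-g_s)Y_{\tau-2}+g_sY_{\tau-1}+\tilde V_\tau,\qquad\tilde V_\tau=\psi_s\tilde V_{\tau-2}+V_\tau .
\end{equation}
With zero noise and arbitrary initial values, $\tilde V$ is summable and $|Y_\tau|\le\max(|Y_{\tau-1}|,|Y_{\tau-2}|)+|\tilde V_\tau|$. So the filters lie in $\cP_T(K)$ for some $K$ that depends only on $\psi$.

The stationary solution of the second recursion in \eqref{semi} satisfies Assumption \ref{noise}, and it differs from $\tilde V_\tau$ by a geometrically decaying term. Lemma \ref{L1} therefore applies with $p=2$ and this solution as the noise. Let $B_o=(B_1+B_3)/(1-\psi)$ and $B_e=B_2+B_4$. By \eqref{semi}, the even and odd quarters of $T^{-1/2}Y$ converge to $B_e$ and to the solution of $dX_o=2\gamma(B_e-X_o)\,dr+dB_o$ with $X_o(0)=0$. Thus
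\[
t_1^A\Rightarrow\cD\Big((X_o+B_e)\big/\sqrt{\Var(B_o(1)+B_e(1))}\Big).
\]
As $\gamma\to\infty$, $\sup_r\|X_o(r)-B_e(r)\|_2\to0$. The limiting rejection probability then tends to $G(\rho)$ with $\rho^2=4\Var B_e(1)/\Var(B_o(1)+B_e(1))$. This $\rho$ tends to zero as $\psi\to1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{boot}]
Let $P_C$ and $P_0$ be the laws of $u=((1-L^4)Y_\tau)_{\tau\le4T}$ under a local sequence and under the seasonal random walk. Under $P_C$ we have $u=(I+N)V$, where $N$ is strictly lower triangular with entries $O(1/T)$. Let $\Gamma$ be the covariance matrix of $(V_\tau)_{\tau\le4T}$. Since $\tr N=0$ and $\det(I+N)=1$, the Kullback--Leibler divergence of $P_C$ from $P_0$ is
\[
\tfrac12\tr(\Gamma^{-1}N\Gamma N')\le c\,\tr(NN')\le c .
\]
Hence $P_C(\mathcal E)\log(1/P_0(\mathcal E))\le c+\log2$ for every event $\mathcal E$, including events that involve independent resampling variables. It follows that $\hat q\to q$ and $\hat f\to f$ in probability along every local sequence.
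\end{proof}

\section{Proof of Theorem \ref{uniform}.}

Fix an arbitrary sequence of filters in $\cP_T(K)$. Constants now depend only on $K$ and the noise. In particular, $\Phi_0$ and $\Phi_0^{-1}$ are bounded. Define
\[
\Lambda_i=\sum_{l=0}^iA^{i-l}\Phi_0^{-1}\Theta_l,\qquad Q=\frac1m\sum_{i<m}\Lambda_i\Lambda_i',\qquad|v|_Q^2=v'Qv,\qquad\theta_h=\sum_{l\ge h}\|\Theta_l\| .
\]
Then $\|\Lambda_i\|\le c$ and $\sum_h\theta_h<\infty$. Let $\mathcal F_t$ be generated by the innovations up to year $t$. Direct substitution gives
\begin{align}
\Lambda_{i+j}&=A^j\Lambda_i+\sum_{h=1}^jA^{j-h}\Phi_0^{-1}\Theta_{i+h},\label{shift}\\
\bY_{t+h}&=A^h\bY_t+\sum_{i<h}\Lambda_i\bep_{t+h-i}+\bm r_{t,h},\label{forecast}
\end{align}
where $\bm r_{t,h}$ is $\mathcal F_t$-measurable and $\|\bm r_{t,h}\|_2\le c\sum_l\theta_l\le c$. Lemmas \ref{L2} and \ref{L3} do not use the null hypothesis.

\begin{Lemma}\label{L2}
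Let $2m\le T$, $v\in\mathbb R^4$ and $v_i=(A')^iv$.

(a) $\sum_{i<m}|v_i|^2\le cm|v|_Q^2$. In particular, $Q^{-1}\preceq cmI$.

(b) $E|Q^{-1/2}\bY_t|^2\le cT$ for $t\le T$.

(c) For $1\le\ell\le m$, the average $v^\circ=\ell^{-1}\sum_{j<\ell}v_j$ satisfies
\[
|v^\circ|^2\le c(m/\ell)|v|_Q^2,\qquad|v^\circ|_Q\le(1+c\ell/m+c\ell^{-1/2})|v|_Q .
\]
\end{Lemma}

\begin{proof}
(a) By Wiener's lemma, $\Theta(z)^{-1}=\sum_l\Psi_lz^l$ with $\sum_l\|\Psi_l\|<\infty$. We have $A^i\Phi_0^{-1}=\sum_{l\le i}\Lambda_{i-l}\Psi_l$. Young's convolution inequality gives the claim.

(b) We have $|v_h|\le K|v_l|$ for $l\le h\le T$. Hence
\[
\Var(v'\bY_t)\le c\sum_{i<T}|v_i|^2\le c(T/m)\sum_{i<m}|v_i|^2\le cT|v|_Q^2 .
\]

(c) The first bound follows from (a). By (a) and $|v_h|\le K|v_l|$, we also have $|v_h|^2\le cm|v|_Q^2/\min(h+1,m)$. If $m\le i\le T$ and $l\le i$, then $\min(i-l+1,m)\ge m/(l+1)$. So for such $i$,
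\[
|\Lambda_i'v|\le c\sum_l\|\Theta_l\|\sqrt{l+1}\,|v|_Q\le c|v|_Q .
\]
For $j<\ell$, it follows that $m^{-1}\sum_{i<m}|\Lambda_{i+j}'v|^2\le(1+c\ell/m)|v|_Q^2$. By \eqref{shift} and Minkowski's inequality,
\[
|v_j|_Q\le(1+c\ell/m)|v|_Q+cm^{-1/2}\sum_{h=1}^j\theta_h|v_{j-h}| .
\]
Average over $j<\ell$. By (a), the last term contributes at most $cm^{-1/2}\ell^{-1}\sum_{j<\ell}|v_j|\le c\ell^{-1/2}|v|_Q$.
\end{proof}

\begin{Lemma}\label{L3}
$\hat Q=Q^{1/2}(I+o_p(1))Q^{1/2}+R$, where $R\succeq0$ and $R=O_p(1/m)$.
\end{Lemma}

\begin{proof}
We use an inequality from the theory of stochastic regression; compare \cite{lw}. Let $y_j\in\mathbb R^4$ be predictable, and let $\eta_j$ be scalar martingale differences with conditional variance at most one. Put $s_j=\sum_{i\le j}y_i\eta_i$ and $\Omega_j=I+\sum_{i\le j}y_iy_i'$. Then
\begin{equation}\label{lw}
E\,s_j'\Omega_j^{-1}s_j\le E\log\det\Omega_j .
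\end{equation}
Indeed, the conditional expectation of $s_j'\Omega_j^{-1}s_j$ given the past is at most $s_{j-1}'\Omega_{j-1}^{-1}s_{j-1}+y_j'\Omega_j^{-1}y_j$. The last term equals $1-\det\Omega_{j-1}/\det\Omega_j$, which is at most $\log(\det\Omega_j/\det\Omega_{j-1})$. In our applications $E\sum|y_i|^2\le cT^2$, so the right side of \eqref{lw} is at most $c\log T$.

Let $T'=T-m$, and let $\mathsf Y$ have rows $\bY_t'$ for $t\le T'$. Write $\mathsf Y=\mathsf P+\mathsf E$, where $\mathsf E$ has rows $(\Lambda_0\bep_t)'$ and the rows of $\mathsf P$ are predictable. Completing the square gives
\[
\mathsf Y'\mathsf Y+I\succeq\mathsf E'\mathsf E-\mathsf E'\mathsf P(I+\mathsf P'\mathsf P)^{-1}\mathsf P'\mathsf E .
\]
The last term is $O_p(\log T)$ by \eqref{lw}, and $\Lambda_0^{-1}$ is bounded. Hence $\mathsf Y'\mathsf Y\succeq(T/c)I\succeq mI$ with probability tending to one.

Put $\bm\eta_t=(mQ)^{-1/2}\sum_{i<m}\Lambda_i\bep_{t+m-i}$. This vector is independent of $\mathcal F_t$ and is $\mathcal F_{t+m}$-measurable. It has identity covariance and a bounded fourth moment. Let $\mathsf H$ and $\mathsf R$ have rows $\bm\eta_t'$ and $\bm r_{t,m}'$. In the following two averages, terms at least $m$ apart are uncorrelated, so
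\[
\mathsf H'\mathsf H/T'=I+O_p(\sqrt{m/T}),\qquad\mathsf H'\mathsf R/T'=O_p(\sqrt{m/T}).
\]
Also $\mathsf R'\mathsf R/T'=O_p(1)$. Now apply \eqref{lw} within each residue class of $t$ modulo $m$. Since $(s,\Omega)\mapsto s'\Omega^{-1}s$ is subadditive,
\[
\mathsf H'\mathsf Y(\mathsf Y'\mathsf Y+mI)^{-1}\mathsf Y'\mathsf H=O_p(m\log T)=o_p(T).
\]
Because $\mathsf Y'\mathsf Y\succeq mI$, the same bound holds without the term $mI$. Let $\mathsf M$ be the projection off the columns of $\mathsf Y$. It follows that $\mathsf H'\mathsf M\mathsf H/T'=I+o_p(1)$ and $\mathsf H'\mathsf M\mathsf R/T'=o_p(1)$. By \eqref{forecast},
\[
\hat Q=\frac1{T'}\big(\mathsf HQ^{1/2}+m^{-1/2}\mathsf R\big)'\,\mathsf M\,\big(\mathsf HQ^{1/2}+m^{-1/2}\mathsf R\big).
\]
Take $R=\mathsf R'\mathsf M\mathsf R/(mT')$. The cross terms have the required form because $m^{-1/2}Q^{-1/2}$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
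The seasonal random walk belongs to $\cP_T(1)$, and its rejection probability tends to $\delta$ by Theorem \ref{power}(a), which is proved independently below. It remains to prove the upper bound along a sequence with $A\bn_j=\bn_j$ for $j\le d$.

\emph{Step 1: deterministic weights.} Let $w_j$ minimize $|w|_Q$ over $\cA_j$, and put $\omega_j=|w_j|_Q^2$. Then $Qw_j$ lies in the span of $\bn_1,\dots,\bn_j$. Hence $w_j'Qw_l=0$ for $j\ne l$, and
\begin{equation}\label{pyth}
|w-w_j|_Q^2=|w|_Q^2-\omega_j,\qquad w\in\cA_j .
\end{equation}
Since $Q$ is bounded, $\omega_j\le c$. Since $\bn_j'(A')^iw_j=1$ for every $i$, Lemma \ref{L2}(a) gives $\omega_j\ge1/c$.

Let $\kappa=\min(m,T/m)^{1/2}$, so that $\kappa\to\infty$ and $\kappa\le T^{1/4}$. Let $w_j^\circ$ be the average in Lemma \ref{L2}(c) with $\ell=\lceil m/\kappa\rceil$. Then
\[
\bn_l'w_j^\circ=\bn_l'w_j\ \ (l\le d),\qquad|w_j^\circ|^2\le c\kappa,\qquad|w_j^\circ|_Q^2=\omega_j+o(1).
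\]
By Lemma \ref{L3} and $\kappa/m\to0$,
\[
(1-o_p(1))|\hat w_j|_Q^2\le\hat\omega_j\le w_j^{\circ\prime}\hat Qw_j^\circ=\omega_j+o_p(1).
\]
With \eqref{pyth}, this gives $\hat\omega_j/\omega_j\to1$ and $|\hat w_j-w_j^\circ|_Q\to0$ in probability.

For a real array $x=(x_{j,t})$ with $j\le d$ and $t\le T$, put
\[
U(x)=\Big(x_{j,T}^2,\ T^{-1}\sum_tx_{j,t}^2\Big)_{j\le d}\in\mathbb R^{2d}.
\]
The statistics $t_j^W$ are functions of $U(\hat x)$, where $\hat x_{j,t}=\hat w_j'\bY_t/\sqrt{T\hat\omega_j}$. Define
\[
x_{j,t}=w_j^{\circ\prime}\tilde\bY_t/\sqrt{T\omega_j},\qquad\tilde\bY_t=\sum_{i<t}\Lambda_i\bep_{t-i}.
\]
Lemma \ref{L2}(b), \eqref{forecast} and $\kappa/T\to0$ show that $EU(x)$ is bounded and that $U(\hat x)-U(x)\to0$ in probability.

\emph{Step 2: Gaussian innovations.} Let $\varphi$ be smooth and compactly supported on $\mathbb R^{2d}$. The third derivative of $\varphi\circ U$ is bounded with respect to the norm $\max_{j,t}|x_{j,t}|$, uniformly in $T$. The contribution of a single $\bep_t$ to $x$ has norm at most $c\sqrt{\kappa/T}\,|\bep_t|$. Replace the $\bep_t$ one at a time by standard normal vectors. A third-order Taylor expansion shows that $E\varphi(U(x))$ changes in total by $O(T(\kappa/T)^{3/2})=O(T^{-1/8})$. Hence the subsequential limit laws of $U(x)$ are unchanged, and we now take the $\bep_t$ to be Gaussian.

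\emph{Step 3: extracting a random walk.} For $1\le b\le T/m$ and $j\le d$, let
\[
\xi_{b,j}=(m\omega_j)^{-1/2}\,w_j'\sum_{i<m}\Lambda_i\bep_{mb-i},\qquad\bm g_j=Qw_j/\sqrt{\omega_j}.
\]
The $\xi_{b,j}$ are independent standard normal variables. Each $\bm g_j$ lies in the span of the $\bn_l$, so
\[
A\bm g_j=\bm g_j,\qquad w_j^{\circ\prime}\bm g_l=w_j'\bm g_l=\sqrt{\omega_j}\,1\{j=l\}.
\]
The covariance of $\tilde\bY_t$ with $\xi_{b,j}$ is zero for $t\le m(b-1)$, and it is $O(\sqrt m)$ for $m(b-1)<t<mb$. For $t=mb+h$ with $h\ge0$, it equals
\[
(m\omega_j)^{-1/2}\sum_{i<m}\Lambda_{i+h}\Lambda_i'w_j=\sqrt m\,A^h\bm g_j+O(1)=\sqrt m\,\bm g_j+O(1).
\]
Here we used $\|\Lambda_{i+h}-A^h\Lambda_i\|\le c\theta_{i+1}$, from \eqref{shift}, and the Cauchy--Schwarz inequality. Consequently $E[\tilde\bY_t\mid\xi]$ equals $\sqrt m\sum_j\bm g_j\sum_{b\le t/m}\xi_{b,j}$, up to a term with second moment $O(T/m+m)$. Therefore
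\[
x_{j,t}=S_{j,t}+I_{j,t}+\Delta_{j,t},\qquad S_{j,t}=\sqrt{m/T}\sum_{b\le t/m}\xi_{b,j},
\]
where $I=x-E[x\mid\xi]$ is independent of $S$, and
\[
\max_{j,t}E\Delta_{j,t}^2\le c\kappa(1/m+m/T)\le c/\kappa\to0 .
\]
The $S_j$ are independent and converge weakly to standard Brownian motions.

\emph{Step 4: Anderson's inequality.} Let $F(x)$ be the statistic of Algorithm \ref{alg} computed from $U(x)$, so that $F_{\cB}^W=F(\hat x)$. Given $I$, the rows $S_j+I_j$ are independent. By the discrete form of \eqref{convex}, each of the $d$ summands of $F(S+I)$ is conditionally stochastically smaller than the corresponding summand of $F(S)$. Hence
\begin{equation}\label{dom}
\Pr(F(S+I)>f)\le\Pr(F(S)>f)\qquad\text{for all }f .
\end{equation}
Anderson's inequality also gives $\Pr(T^{-1}\sum_t(S_{j,t}+I_{j,t})^2\le\varepsilon)\le\Pr(T^{-1}\sum_tS_{j,t}^2\le\varepsilon)$.

Take any subsequence along which $U(S+I)$ converges in law. By Steps 1--3, $U(\hat x)$, computed from the original innovations, has the same limit. By the last inequality, the mean squares in this limit are almost surely positive. Thus $F_{\cB}^W$ and $F(S+I)$ have a common limit law along the subsequence. By \eqref{dom}, this law is stochastically dominated by that of $d^{-1}\sum_j\min(\cD(W_j),0)^2$, which has no atom at $f_d>0$. Hence $\limsup\Pr(F_{\cB}^W>f_d)\le\delta$.
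\end{proof}

\section{Proof of Theorem \ref{power}.}

We treat (a) and (b) together at first, with $A_T=A$ in (b). The matrices $\Lambda_i$ and $Q$ are computed from the filters that generate the data. We have $\Pi^2=\Pi=A\Pi=\Pi A$ and $\|A^t-\Pi\|\le c\varrho^t$ for some $\varrho<1$. The identity
\[
A_T^t=A^t+\sum_{i<t}A^i(A_T-A)A_T^{t-1-i}
\]
and Gronwall's inequality show that the filters lie in some $\cP_T(K)$. They also give, for $t\le T$,
\[
\|(I-\Pi)A_T^t\|\le c(\varrho^t+1/T),\qquad\|\Pi A_T^t-\Pi\|\le ct/T .
\]
Hence $\|(I-\Pi)\bY_t\|_2\le c$. Moreover $\|(I-\Pi)\Lambda_i\|\le\beta_i+c/T$ for a fixed summable sequence $\beta_i$, and $\Pi\Lambda_i\to\Pi M$ uniformly in $\sqrt m\le i<m$. In particular,
\[
Q\to Q_\infty=\Pi MM'\Pi' .
\]

Suppose that $|v|_Q\le1$. Then $|v|^2\le cm$ by Lemma \ref{L2}(a), so
\[
m^{-1}\sum_{\sqrt m\le i<m}|\Lambda_i'(I-\Pi)'v|^2\le c\sum_{\sqrt m\le i<m}(\beta_i^2+T^{-2})\to0 .
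\]
For the same $i$, we have $\Lambda_i'\Pi'v=(M'\Pi'+o(1))\Pi'v$. Since $M$ is nonsingular, $|v|_Q\ge(1-o(1))|M'\Pi'v|-o(1)$, uniformly over such $v$. By homogeneity, $Q\succeq(1-o(1))Q_\infty$. Lemmas \ref{L2}(a) and \ref{L3} now yield
\begin{equation}\label{three}
\hat Q=Q_\infty+o_p(1),\qquad\hat Q\succeq(1-o_p(1))Q_\infty,\qquad\hat Q^{-1}=O_p(m).
\end{equation}

\emph{Part (a).} The recursion
\[
\Pi\bY_t=\Pi\bY_{t-1}+\Pi(A_T-A)\bY_{t-1}+\Pi\Phi_{0,T}^{-1}\bV_t
\]
and the bound on $(I-\Pi)\bY_t$ give $T^{-1/2}\Pi\bY_{\lfloor Tr\rfloor}\Rightarrow X(r)$. Since $\Pi\bn_l=\bn_l$, the matrix $\Pi'$ maps $\cA_j$ into $\cA_j\cap\operatorname{range}(\Pi')$. By \eqref{three},
\[
(1-o_p(1))|M'\Pi'\hat w_j|^2\le\hat\omega_j\le v_j'\hat Qv_j=|M'v_j|^2+o_p(1).
\]
Strict convexity gives $\Pi'\hat w_j\to v_j$ and $\hat\omega_j\to|M'v_j|^2$ in probability. Also $|\hat w_j|=O_p(\sqrt m)$, so $T^{-1/2}\hat w_j'(I-\Pi)\bY_t$ is negligible both at $t=T$ and in mean square over $t$. This proves the stated limit.

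For $l>j$, the vector $v_j+yv_l$ is feasible in the $j$th problem for every real $y$. Hence $v_j'MM'v_l=0$. When $C=0$, the processes $v_j'X/|M'v_j|$ are therefore independent standard Brownian motions.

\emph{Part (b).} The range of $\Pi$ is the fixed space of $A$. By \eqref{null}, there is a first index $j$ with $\bn_j\notin\operatorname{range}(\Pi)$. Choose $v$ with $\Pi'v=0$ and $v'\bn_j=1$. Then $v'\bn_l=0$ for $l<j$.

Put $\hat u=\hat w_j/\sqrt{\hat\omega_j}$. By \eqref{three}, $|\hat u|=O_p(\sqrt m)$ and $|\Pi'\hat u|=O_p(1)$. Let
\[
z=\Pi'\hat u-(\hat u'\Pi\bn_j)v,\qquad y=\hat u-z .
\]
Then $|z|=O_p(1)$, $|y|=O_p(\sqrt m)$ and $\Pi'y=0$. Also $z'\bn_l=0$ for all $l\le j$. The first-order condition for $\hat w_j$ gives $z'\hat Q\hat u=0$, that is,
\[
z'\hat Qz=-z'\hat Qy .
\]
The filters are fixed, so $\|(I-\Pi)\Lambda_i\|\le\beta_i$ and $\|Q(I-\Pi)'\|\le c/m$. Thus $Qy=O_p(m^{-1/2})$ and $|y|_Q=O_p(1)$. By Lemma \ref{L3},
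\[
z'\hat Qy=z'Qy+o_p(1)|z|_Q|y|_Q+z'Ry=o_p(1).
\]
By \eqref{three}, $\Pi'\hat u=\Pi'z\to0$ in probability. Hence
\[
T^{-1/2}\hat u'\bY_t=T^{-1/2}(\Pi'\hat u)'\bY_t+T^{-1/2}\hat u'(I-\Pi)\bY_t
\]
tends to zero in probability, both at $t=T$ and in mean square over $t$. It follows that $t_j^W\to-\infty$ and $F_{\cB}^W\to\infty$ in probability. \qed

\end{document}
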